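# A short proof of the graphoid properties of possibilistic independence for three types of conjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

FONCK's conditional independence relation is considered, for a normalised possibility distribution on finitely many variables with finite frames. We give a short proof that it is a graphoid when the conjunction is a Lukasiewicz-like T-norm, a product-like T-norm or the minimum operator. Zero possibility degrees are allowed. An increasing change of scale turns the two equations defining independence into one additive equation, so that a single verification of the axioms serves for all three types. We also prove that no-interactivity is a semigraphoid for the last two types.

## 1 Introduction

A probabilistic expert system relies on independence statements to store a large joint distribution as a family of small ones. The graphoid axioms are the rules which permit these statements to be handled through a network (DAWID (1979), PEARL (1988)).

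To obtain such networks in possibility theory, FONCK (1994) defined independence by asking that each of two sets of variables be irrelevant to the other. Her main result (Properties 4, 6 and 8 of that paper) is that this relation is a graphoid for three types of conjunctions, and that no-interactivity is a semigraphoid for product-like T-norms and the minimum. It is stated there without proof, type by type.

Two features distinguish this result from its probabilistic model. Irrelevance need not be symmetric, so each axiom has two directions to be checked. Moreover, intersection is asserted even when the distribution has zeros.

The closest general argument is that of WILSON (1994, Propositions 4 and 5). He treats two-sided irrelevance by a coherence condition for one direction and a further condition for each axiom in the other direction. The condition for intersection includes strict positivity.

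HALPERN (2001) proves the semigraphoid axioms in an algebraic setting which covers the product and the minimum, conditioning on impossible events being left undefined. VEJNAROVÁ (1999, 2000) proves them for an almost-everywhere version of no-interactivity and any continuous T-norm. She obtains intersection for strictly positive distributions and Archimedean T-norms, through two factorization lemmas. Further studies are FONCK (1997) and BEN AMOR & BENFERHAT (2005); we have not been able to compare our argument with the texts of these two articles.

Our proof removes both features before any axiom is examined. A distribution takes finitely many values, and we relabel them by real numbers so that independence becomes one additive equation. For the minimum, the $k$-th value is replaced by $2^k$. For the product, we take logarithms and replace $\log 0$ by a sufficiently negative number. After this, there is no second direction to check and no support to discuss.

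The additive equation is that of ranking functions, whose graphoid properties are known (SPOHN (1988), HUNTER (1991)). We prove them again in a few lines, by the argument which WILSON calls conditional coherence. The logarithmic link with possibility degrees is classical (DUBOIS & PRADE (1991)), as is the use of rapidly growing weights to imitate an ordinal calculus (BENFERHAT, DUBOIS & PRADE (1999)). For no-interactivity we follow the usual factorization argument (see SHENOY (1994), VEJNAROVÁ (2000)). What appears to be new is the exact reduction of FONCK's relation to the additive one, including the minimum and the product with zeros.

Sections 2 and 3 fix the notation. Section 4 contains the result and its proof, which relies on none of the works cited. Section 5 concludes.

## 2 Conditional independence relations

Let $\mathbb X$ be a finite set of variables, each with a finite nonempty frame. For $A\subseteq\mathbb X$, we write $\Omega_A$ for the product of the frames of its elements and $x_A$ for a point of $\Omega_A$. The letters $A,B,C,D$ denote pairwise disjoint, possibly empty, subsets of $\mathbb X$, and $AB$ means $A\cup B$.

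**Definition 1** A set $I$ of triplets $(A,B,C)$ is a *semigraphoid* if it satisfies the first four axioms below, and a *graphoid* if it satisfies all five.

- symmetry: $(A,B,C)\in I\Rightarrow(B,A,C)\in I$
- decomposition: $(A,BC,D)\in I\Rightarrow(A,B,D)\in I$
- weak union: $(A,BC,D)\in I\Rightarrow(A,B,CD)\in I$
- contraction: $(A,B,D),\,(A,C,BD)\in I\Rightarrow(A,BC,D)\in I$
- intersection: $(A,B,CD),\,(A,C,BD)\in I\Rightarrow(A,BC,D)\in I$

## 3 Possibility distributions

**Definition 2** A *normalised possibility distribution* is a map $\pi:\Omega_{\mathbb X}\to[0,1]$ whose maximum is 1. Its *marginal* on $A$ is
$$\pi_A(x_A)=\max_{y\in\Omega_{\mathbb X\setminus A}}\pi(x_A,y).$$

Thus $\pi_A=\max_{x_B}\pi_{AB}$, and every value of a marginal is a value of $\pi$. Equalities between functions are understood pointwise.

Let $c$ be a continuous T-norm, that is, a continuous, commutative, associative and nondecreasing operation on $[0,1]$ with unit 1. We write $a*b$ for $c(a,b)$ and, when $a\le b$,
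$$a\oslash b=\sup\{s\in[0,1]: s*b\le a\}.$$

**Definition 3** The *conditional distribution* of $A$ given $B$ is $\pi_{A|B}=\pi_{AB}\oslash\pi_B$.

We always have $a\oslash a=1$. The three types of conjunctions are listed below, where $\varphi$ is any increasing bijection of $[0,1]$.

| type | $a*b$ | $a\oslash b$ for $a<b$ |
|---|---|---|
| Lukasiewicz-like | $\varphi^{-1}(\max(0,\varphi(a)+\varphi(b)-1))$ | $\varphi^{-1}(\varphi(a)-\varphi(b)+1)$ |
| product-like | $\varphi^{-1}(\varphi(a)\varphi(b))$ | $\varphi^{-1}(\varphi(a)/\varphi(b))$ |
| minimum | $\min(a,b)$ | $a$ |

In each case, for $a\le b$,
$$(a\oslash b)*b=a,\qquad\text{and}\qquad a\oslash b=1\iff a=b.\tag{1}$$

## 4 Possibilistic conditional independence relations

**Definition 4** (FONCK (1994)) The relations of *conditional independence* and *no-interactivity* are given by
$$(A,B,C)\in I^c_\pi\iff \pi_{A|BC}=\pi_{A|C}\ \text{ and }\ \pi_{B|AC}=\pi_{B|C},$$
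$$(A,B,C)\in NI^c_\pi\iff \pi_{AB|C}=\pi_{A|C}*\pi_{B|C}.$$

Both are symmetric by definition. Here is the result to be proved.

**Property 1** (FONCK (1994)) Let $\pi$ be any normalised possibility distribution on the finite set $\Omega_{\mathbb X}$.

(a) If $c$ is Lukasiewicz-like, product-like or the minimum, then $I^c_\pi$ is a graphoid.

(b) If $c$ is product-like or the minimum, then $NI^c_\pi$ is a semigraphoid.

Until section 4.4, $c$ is of one of the three types. We first reduce each part to a numerical condition, and then check these conditions in sections 4.1 to 4.3.

**Definition 5** Let $V$ be the finite set of values of $\pi$. An *additive scale* is a strictly increasing map $h:V\to\mathbb R$ such that, for all $u,v,w,z\in V$ with $u\le v\le z$ and $u\le w\le z$, the condition
$$u\oslash w=v\oslash z\quad\text{and}\quad u\oslash v=w\oslash z\tag{R}$$
is equivalent to
$$h(u)+h(z)=h(v)+h(w).\tag{S}$$

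It is enough to check this equivalence when
$$u<v\le w<z.\tag{2}$$
Indeed, both conditions are symmetric in $v$ and $w$, so we may assume $v\le w$. If one of the equalities $u=v$, $w=z$ holds, then (R) is equivalent to the other equality by (1), and so is (S) since $h$ is injective.

**Property 2** If an additive scale exists, then $I^c_\pi$ is a graphoid.

*Proof.* Put $H_{A|B}=h(\pi_{AB})-h(\pi_B)$. We claim that
$$(A,B,C)\in I^c_\pi\iff H_{A|BC}=H_{A|C}\iff H_{A|BC}\text{ does not depend on }x_B.\tag{3}$$
The first equivalence is Definition 5 with $(u,v,w,z)=(\pi_{ABC},\pi_{AC},\pi_{BC},\pi_C)$. In the second, the forward implication is clear. Conversely, if $H_{A|BC}$ does not depend on $x_B$, maximize the identity $h(\pi_{ABC})=H_{A|BC}+h(\pi_{BC})$ over $x_B$. As $h$ is increasing, this gives $h(\pi_{AC})=H_{A|BC}+h(\pi_C)$, which proves (3).

*Weak union and decomposition.* If $H_{A|BCD}=H_{A|D}$, this function does not depend on $x_B$, so $(A,B,CD)\in I^c_\pi$. It does not depend on $x_C$ either, so it equals $H_{A|BD}$. Hence $H_{A|BD}=H_{A|D}$.

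*Contraction.* The hypotheses give $H_{A|BCD}=H_{A|BD}=H_{A|D}$.

*Intersection.* The hypotheses say that $H_{A|BCD}$ is unchanged when $x_B$ alone or $x_C$ alone is changed. It is defined on the whole of $\Omega_{ABCD}$, so it does not depend on $(x_B,x_C)$. ∎

**Property 3** Suppose that, for all $v,w\le z$, the number $s=(v\oslash z)*(w\oslash z)$ satisfies
$$(s*z)\oslash z=s.\tag{4}$$
Then $NI^c_\pi$ is a semigraphoid.

*Proof.* We claim that
$$(A,B,C)\in NI^c_\pi\iff\pi_{ABC}=\pi_{AC}*g\ \text{ for some }g:\Omega_{BC}\to[0,1].\tag{5}$$
Combining both sides of the defining equation with $\pi_C$ gives such a factorization, with $g=\pi_{B|C}$. Conversely, maximizing a factorization over $x_A$ gives $\pi_{BC}=\pi_C*g$. By (1),
$$\pi_{ABC}=\pi_{A|C}*\pi_C*g=\pi_{A|C}*\pi_{BC}=(\pi_{A|C}*\pi_{B|C})*\pi_C,$$
and (4) yields $\pi_{AB|C}=\pi_{A|C}*\pi_{B|C}$. This proves (5).

*Weak union and decomposition.* If $(A,BC,D)\in NI^c_\pi$, symmetry gives $\pi_{ABCD}=\pi_{BCD}*f$ with $f$ defined on $\Omega_{AD}$. Viewing $f$ as a function on $\Omega_{ACD}$ gives $(B,A,CD)\in NI^c_\pi$. Maximizing over $x_C$ gives $(B,A,D)\in NI^c_\pi$. Apply symmetry again.

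*Contraction.* The hypotheses give $\pi_{ABD}=\pi_{AD}*f$ and $\pi_{ABCD}=\pi_{ABD}*g$, where $f$ and $g$ do not involve $x_A$. Hence $\pi_{ABCD}=\pi_{AD}*(f*g)$. ∎

### 4.1 Lukasiewicz-like T-norms

Take $h=\varphi$. After $\varphi$ is applied to both sides, each equality in (R) becomes (S). So $h$ is an additive scale.

**Remark** Property 2 of FONCK (1994) also asserts that $I^c_\pi=NI^c_\pi$ for these T-norms. This assertion, which we do not use, needs a restriction. No-interactivity reads
$$\varphi(u)-\varphi(z)+1=\max(0,\varphi(v)+\varphi(w)-2\varphi(z)+1),$$
which is equivalent to (S) when $u>0$. The two relations therefore agree for strictly positive $\pi$. But take two binary variables, with $\pi(0,0)=1$ and $\pi=0$ elsewhere. They are non-interactive, although $\pi_{X_1|X_2}(1,1)=1$ and $\pi_{X_1}(1)=0$.

### 4.2 Product-like T-norms

Let $m$ be the least positive element of $V$. Put
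$$h(t)=\log\varphi(t)\quad(t>0),\qquad h(0)=2h(m)-1.$$
On $V$, this map is nonpositive and strictly increasing. Assume (2). If $u>0$, then (R) and (S) both say that $\varphi(u)\varphi(z)=\varphi(v)\varphi(w)$. If $u=0$, both fail, because
$$u\oslash v=0<w\oslash z,\qquad h(u)+h(z)<2h(m)\le h(v)+h(w).$$
So $h$ is an additive scale.

Condition (4) is cancellation of $\varphi(z)$ when $z>0$. When $z=0$, both sides equal 1.

### 4.3 Minimum operator

Write $V=\{t_1<\dots<t_n\}$ and put $h(t_k)=2^k$. Under (2), both (R) and (S) fail, because
$$u\oslash v=u<w=w\oslash z,\qquad h(u)+h(z)>2h(w)\ge h(v)+h(w).$$
So $h$ is an additive scale.

Each of $v\oslash z$ and $w\oslash z$ is either smaller than $z$ or equal to 1, a fact also used by HALPERN (2001). The same holds for their minimum $s$, and in both cases $\min(s,z)\oslash z=s$. This is (4).

The proof of Property 1 is complete. ∎

### 4.4 Other T-norms

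Some use of the particular conjunctions is unavoidable, since Property 1(a) does not extend to all continuous T-norms.

**Example 1** Let $a*b=2ab$ if $a,b\le\frac12$, and $a*b=\min(a,b)$ otherwise. This is a continuous T-norm. For $a<b$, the number $a\oslash b$ equals $a/(2b)$ if $b\le\frac12$, and $a$ otherwise. Define $\pi$ on three binary variables, denoted by their indices, as follows.

| $(x_2,x_3)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $x_1=0$ | $1$ | $1/4$ | $1/4$ | $1/2$ |
| $x_1=1$ | $1/4$ | $1/8$ | $1/8$ | $1/4$ |

The functions $\pi_{1|23},\pi_{1|2},\pi_{1|3}$ all equal 1 if $x_1=0$, and $\frac14$ otherwise. The functions $\pi_{2|13},\pi_{2|3},\pi_{3|12},\pi_{3|2}$ all equal 1 if $x_2=x_3$, and $\frac14$ otherwise. Thus $(1,2,3)$ and $(1,3,2)$ belong to $I^c_\pi$. However, at $x_1=x_2=x_3=1$ we have $\pi_{23|1}=1$ and $\pi_{23}=\frac12$, so intersection fails.

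## 5 Conclusion

On finite frames, for each of the three types of conjunctions, FONCK's independence is the additive independence of a real-valued function $h\circ\pi$. The graphoid axioms then follow from one maximization, and the conjunction only affects the choice of $h$.

This also explains why intersection survives zero possibility degrees. Under the two-sided definition, zero can be given a finite place on the additive scale, and the argument familiar from strictly positive probabilities applies.
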